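# Square Roots in Generative Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Decision Trees and Generative Forests turn tree ensembles into joint distributions, which lets them classify under every pattern of missing features. Their consistency guarantees assume complete training data. We determine how much data is needed when the training set is incomplete as well and nothing is assumed about the true distribution. Each feature is recorded with a fixed probability, so that in high dimension complete records essentially never occur. For forests of $T$ trees with $k\ge \mathrm{poly}(T)$ leaves each, we show that $k^{\Theta(\sqrt T)}$ records are necessary and sufficient to compete with the best forest in total variation, up to a constant factor and a fixed additive error. With complete records the cost is polynomial in $k$ and $T$. The upper bound covers all missingness patterns at test time and is nearly linear in the number of features. The lower bound applies to every learner, even if the data come from a forest apart from a small fraction of outliers and the only goal is to classify better than a coin toss. We also treat all discriminative ensembles. There the exponent of $k$ is the approximate degree of the voting rule, which is $\Theta(T)$ for the majority vote.

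## 1 Introduction

Decision Trees (DTs) and Random Forests (RFs) [1] are standard tools for tabular data, and tabular data often have missing entries. Correia, Peharz and de Campos [2] addressed this by placing a density at each leaf of a DT. The result is a *Generative Decision Tree* (GeDT), and a mixture of GeDTs is the *Generative Forest* that they call GeF$^+$. Such a model handles missing features by marginalisation and flags outliers by their low density. They proved that one GeDT can be consistent for all $2^m$ patterns of $m$ features at once.

That theorem concerns gaps at test time only. In practice the training table tends to have gaps too. If each feature is recorded with probability $\mu$, a record is complete with probability $\mu^m$, so one cannot wait for complete records. Nor will the data follow a forest exactly. This raises the question of *how many incomplete records it takes to fit a forest to an arbitrary distribution*.

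With complete records, the statistical cost of an ensemble grows about linearly with the number of trees. We show that with incomplete records the number of trees moves into the exponent, at a rate that depends on how the trees are combined. Table 1 summarises the results.

| Model | Loss | Complete records | Incomplete records |
|---|---|---|---|
| Mixture of $T$ GeDTs | total variation | $\mathrm{poly}(k,T)$ | $k^{\Theta(\sqrt T)}$ |
| Majority vote of $T$ DTs | classification error | $\mathrm{poly}(k,T)$ | $k^{\Theta(T)}$ |
| Any voting rule $F$ on $T$ DTs | classification error | $\mathrm{poly}(k,T)$ | $k^{\Theta(\widetilde{\deg}F)}$ |

*Table 1: Distribution-free sample complexity for trees with $k$ leaves. The accuracy and $\mu\in(0,1)$ are fixed, $k\ge\mathrm{poly}(T)$, and there are between $T\log_2k$ and $k$ binary features.*

The first row is our main result, and its square root has a short explanation. From incomplete records, a statistic that involves $D$ trees at a time can be estimated at cost $k^{O(D)}$, and in general at no lower cost. The usual way to compare two densities is to ask which is larger at a point, and this involves all the trees. For mixtures it is enough to *sample the tree that generated the point*. That is a search problem, which a quantum algorithm solves by inspecting $O(\sqrt T)$ trees. Its acceptance probability is then an ordinary statistic of low degree, and our learner, which is classical, estimates it. In the other direction, Markov's inequality for polynomials shows that a small fraction of outliers can cancel every statistic of much lower degree.

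## 2 Notation and Background

Let $\mathbf Z=(X_1,\dots,X_m,Y)$ have an unknown distribution $P^*$. The class $Y$ is binary, and each feature takes values in a compact interval or a finite set. Densities are taken with respect to Lebesgue and counting measure. A *box* is a product of intervals, for continuous coordinates, and subsets, for discrete ones. Let $V$ be the sum over all coordinates of the number of states, where a continuous coordinate counts as two. We write $P(f)=\int f\,dP$ and $\mathrm{TV}(p,q)=\frac12\int|p-q|$. The letter $C$ denotes absolute constants, which may change from line to line.

**Generative Forests.** A GeDT is an axis-aligned DT with a probability and a density attached to each leaf, the density being supported on the region of that leaf. A leaf is *factorised* if its density is a product over the $m+1$ coordinates. It is *uniform* if, in addition, the features are uniform on its region. Uniform leaves are those of the consistency theorem in [2], and factorised leaves are the default in its experiments. A *$(T,k)$-forest* is a mixture, with any weights, of $T$ GeDTs with at most $k$ leaves each. For a class $\mathcal Q$ of forests, put
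$$\mathrm{opt}(\mathcal Q)=\inf_{q\in\mathcal Q}\mathrm{TV}(P^*,q).$$

**Incomplete Records.** A *record* is a draw from $P^*$ in which each feature is kept independently with known probability $\mu\in(0,1)$ and is otherwise marked as missing. The class is always kept, and records are independent.

Our upper bounds also cover known sequential missing-at-random mechanisms, in which each feature is recorded with a probability $\pi\ge\mu$ determined by what has been recorded so far. Retaining each recorded value with probability $\mu/\pi$ reduces such a mechanism to the one above.

**Approximate Degree.** For $F:\{0,1\}^T\to\{0,1\}$, let $\widetilde{\deg}F$ be the least degree of a real polynomial that is within $1/3$ of $F$ on $\{0,1\}^T$. It is $\Theta(\sqrt T)$ for OR [3] and $\Theta(T)$ for majority [4].

## 3 Learning Forests from Incomplete Records

Our learner is a minimum-distance estimate in the style of Yatracos [5, 6]. Call $f$, with values in $[0,1]$, a *test* for a pair of forests $(p,q)$ if
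$$p(f)-q(f)\ge \mathrm{TV}(p,q)-\varepsilon/2. \tag{1}$$
The classical choice is $f=\mathbb 1(p>q)$. The work lies in finding tests whose means are cheaper to estimate from incomplete records.

> **Algorithm 1: Fitting a forest to incomplete records.**
>
> **Input:** records, a class $\mathcal Q$, and a test $f_{pq}$ for each $p,q\in\mathcal Q$.
>
> 1. Compute an estimate $\hat P(f_{pq})$ of each $P^*(f_{pq})$.
> 2. Give each $r\in\mathcal Q$ the score $\sup_{p,q}|r(f_{pq})-\hat P(f_{pq})|$.
>
> **Output:** a forest $\hat p$ whose score is within $\varepsilon/4$ of the infimum.

**Theorem 1.** *Let $\mathcal Q$ be the class of all $(T,k)$-forests with uniform leaves. Let $\varepsilon,\beta\in(0,\frac12)$ and $D=\min\{T,\sqrt T/\varepsilon^3\}$. There are tests and estimates such that, for every $P^*$, Algorithm 1 run on*
$$n\ \ge\ \big((2Tk)^{D}/\varepsilon\big)^{C/\mu}\,\big(V\log V+\log(1/\beta)\big)$$
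*records satisfies $\mathrm{TV}(P^*,\hat p)\le 3\,\mathrm{opt}(\mathcal Q)+\varepsilon$ with probability at least $1-\beta$.*

All proofs are in Appendix A. The factor 3 is the one that the minimum-distance estimate attains with complete data. For a single tree, the bound is polynomial in $k$ and $1/\varepsilon$.

Factorised leaves bring a second difficulty. Comparing two trees at a point now involves a log-likelihood ratio to which every feature contributes, including the missing ones. This costs an extra factor that depends on neither $k$ nor $m$.

**Theorem 2.** *Let $\mathcal Q$ be a finite class of $(T,k)$-forests with arbitrary factorised leaves. The conclusion of Theorem 1 holds for*
$$n\ \ge\ \exp\!\big((T/(\varepsilon\mu))^{C}\big)\; k^{C\sqrt T/(\varepsilon^3\mu)}\,\log(|\mathcal Q|/\beta).$$

Parametric families of leaves are handled by taking $\mathcal Q$ to be a net in total variation. As in [2], an accurate joint distribution gives accurate classifiers for all patterns, including those never seen in training.

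**Corollary 1.** *On the event of Theorem 1 or 2, for every $\mathbf X_o\subseteq\mathbf X$, the error of the classifier $\arg\max_y\hat p(y,\mathbf x_o)$ exceeds the Bayes error given $\mathbf X_o$ by at most $6\,\mathrm{opt}(\mathcal Q)+2\varepsilon$.*

## 4 Missing Values Combined with Outliers

The exponent $\sqrt T$ cannot be improved, even when the only misspecification is a small fraction of outliers.

**Theorem 3.** *For every $\mu\in(0,1)$ there is a constant $C_\mu$ with the following property. Let $\eta\in[0,\frac1{20}]$ and $k\ge(2T)^{C_\mu}$, and let there be $m\ge T\log_2k$ binary features. Then there are $(T,k)$-forests $q_0,q_1$ with uniform leaves and equally weighted trees, and distributions*
$$P_j^*=(1-\eta')\,q_j+\eta' O_j\qquad(j=0,1),$$
*where $\eta'\le\eta$ and $O_0,O_1$ are probability distributions, such that:*

1. *the Bayes error under each $P_j^*$ is at most $1/10$;*
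2. *any learner that, under both $P_0^*$ and $P_1^*$, returns with probability at least $2/3$ a classifier with error below $1/2$ on complete inputs needs*
$$n\ \ge\ \tfrac13\,k^{c_\mu\sqrt{\eta T}}\quad\text{records},\qquad c_\mu=\tfrac1{16}\log_2(1/\mu);$$
3. *the same number is needed to return, with probability at least $2/3$, a distribution at total variation distance below $2/5$ from the truth.*

The learner may know both candidates in advance, use unlimited computation, and return any kind of model. For this pair of forests, either obstacle alone is harmless. With outliers but no gaps, a constant number of records tells them apart. With gaps but no outliers, $\mathrm{poly}(k)$ records do.

**Corollary 2.** *Fix $\mu\in(0,1)$, $\alpha\ge3$ and $\varepsilon\in(0,\frac13]$. Consider the task of achieving $\mathrm{TV}(P^*,\hat p)\le\alpha\,\mathrm{opt}(\mathcal Q)+\varepsilon$ with probability $2/3$ for every $P^*$.*

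1. *For $(T,k)$-forests with uniform leaves on binary features, with $k\ge(2T)^{C_\mu}$ and $T\log_2k\le m\le k$, the sample complexity is $k^{\Theta(\sqrt T)}$.*
2. *For classes consisting of two mixtures of $K$ product distributions, the worst-case sample complexity over all dimensions is $\exp(K^{\Theta(1)})$.*

The second statement concerns latent class models, which are commonly used for imputation. Fitting them robustly to incomplete data takes a stretched-exponential number of records.

## 5 Discriminative Forests

For discriminative ensembles, the exponent can be found for every way of combining the trees. Given a non-constant *voting rule* $F:\{0,1\}^T\to\{0,1\}$, let $\mathcal H(F,k)$ consist of the classifiers $F(h_1,\dots,h_T)$ and their negations, where each $h_t$ is a DT with at most $k$ leaves.

**Theorem 4.** *Let $D=\widetilde{\deg}F$ and $\varepsilon,\beta\in(0,\frac12)$.*

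1. *For every $P^*$, the errors of all classifiers in $\mathcal H(F,k)$ can be estimated simultaneously to within $\varepsilon/2$, with probability $1-\beta$, from*
$$(2Tk)^{CD\log(1/\varepsilon)/\mu}\,\big(V\log V+\log(1/\beta)\big)$$
*records. For every $\mathbf X_o$, one can therefore select a classifier within $\varepsilon$ of the best member of $\mathcal H(F,k)$ that uses only $\mathbf X_o$.*
2. *Let $k\ge(2T)^{C_\mu}$, with $m\ge T\log_2k$ binary features. Coming within $1/3$ of the best error in $\mathcal H(F,k)$, with probability $2/3$ for every $P^*$, requires $\frac13k^{c_\mu D}$ records.*

The loss matters as much as the model. If a forest averages class probabilities, its squared error is a combination of box indicators whose coefficients have total size at most $2k^2$. By Lemma 2 below, such a forest can be fitted for the Brier score from $(2k/\varepsilon)^{O(1/\mu)}V\log V$ records, whatever the number of trees.

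## 6 Related Work

Correia et al. [2] prove consistency under missing test features from complete training data, without rates. Khosravi et al. [7] use Probabilistic Circuits to compute and optimise expected tree predictions under missing values. Josse et al. [8] prove consistency when training and test records are incomplete in the same way. Recent work on density estimation from data missing at random [9, 10] allows more general mechanisms than ours. It requires a lower bound on the probability of a complete record, which here is $\mu^m$.

The closest technical work is on *lossy population recovery*, introduced by Dvir et al. [11]. Moitra and Saks [12] showed that the probability of any single string can be estimated from polynomially many incomplete records. Polyanskiy, Suresh and Wu [13] and De, O'Donnell and Servedio [14] determined the exponent. These results extend at once to boxes, so the case $T=1$ of Theorem 1 is a direct combination of them with [5]. For a forest, the same combination gives $k^{O(T)}$. Our Lemma 1 adapts the complex-analytic argument of [12, 13] to general product functions.

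Outliers and missing entries have been studied together mainly for means and linear models. Hu and Reingold [15] give efficient robust mean estimators. Caramanis, Kalavasis and Kouridakis [16] show that adversarial masks make high accuracy exponentially costly, while for Gaussian means an error proportional to the contamination remains cheap. Theorem 3 rules out every constant factor, with completely random masks. Lower bounds for supervised learning with erased features also appear in [17].

Our proofs borrow from query complexity. Bogdanov et al. [18] related approximate degree to distributions with equal low-order marginals. Hiding each bit of a dual polynomial in a small block of variables is a standard device, as in [19]. Lemma 4 is a variant of the minimum-finding algorithm of Dürr and Høyer [20], and quantum search for a sink in a directed graph appears in [21]. To our knowledge, the tests built from posterior sampling, the contaminated forests of Theorem 3, and the resulting sample complexities are new.

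## 7 Conclusion

Generative Forests can be trained from incomplete records without distributional assumptions and with no exponential dependence on the number of features. The price is $k^{\Theta(\sqrt T)}$ records, against $k^{\Theta(T)}$ for a majority vote. Our bounds concern samples, and Algorithm 1 is not computationally efficient. The exponents match in $T$ for fixed $\mu$ and $\varepsilon$. We have not determined their exact dependence on these two parameters, or whether the extra factor in Theorem 2 is needed.

## Broader Impact

These are worst-case results and do not predict failure on any particular dataset. They do show that a large ensemble can pass every check on incomplete validation data and still misclassify complete inputs. Where this risk matters, single trees and the Brier score admit much cheaper guarantees.

## A Theoretical Results

### A.1 Statistics of incomplete records

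For the upper bounds, the learner discards the class with probability $1-\mu$, so that all $m+1$ coordinates are treated alike. A *$w$-mask* is a random set $S$ that contains each coordinate independently with probability $w$.

**Definition 1.** A function $f$ is *$(w,M)$-observable* if there is a function $g$ with $|g|\le M$ such that $f(z)=\mathbb E_S\,g(S,z_S)$ for all $z$, where $S$ is a $w$-mask.

We use the following *product rule*. If each $f_j$ is $(w_j,M_j)$-observable and $\sum_jw_j\le\mu$, then $\prod_jf_j$ is $(\mu,\prod_jM_j)$-observable. Indeed, independent $w_j$-masks $S_j$ can be coupled with a $\mu$-mask $S$ that contains their union, and we take $g=\mathbb E[\prod_jg_j(S_j,z_{S_j})\mid S]$.

**Lemma 1.** *Let $\kappa\in(0,1]$ and $w,\delta\in(0,1)$. Let $\psi_i$ be complex functions with $|\psi_i|^2+\kappa|1-\psi_i|^2\le1$. Then $\prod_i\psi_i(z_i)$ is uniformly within $\delta$ of a $(w,\delta^{-1/(\kappa w)})$-observable function.*

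*Proof.* Where $\psi_i\ne1$, put $a_i=2/(1-\psi_i)$. Then
$$\operatorname{Re}a_i=1+\frac{1-|\psi_i|^2}{|1-\psi_i|^2}\ge1+\kappa.$$
For complex $s$, define $\psi_{i,s}=1-2/(a_i+s)$, and set $\psi_{i,s}=1$ where $\psi_i=1$. Note that $\psi_{i,0}=\psi_i$.

We have $|1-2/a|\le1$ whenever $\operatorname{Re}a\ge1$. Hence $\Psi(s)=\prod_i\psi_{i,s}(z_i)$ is analytic and bounded by 1 on $\operatorname{Re}s\ge-\kappa$. By independence of the mask,
$$\Psi(s)=\mathbb E_S\,g_s(S,z_S),\qquad g_s=\prod_{i\in S}\Big(1+\frac{\psi_{i,s}(z_i)-1}{w}\Big).$$
Each factor of $g_s$ equals $1$ or $1-2/(w(a_i+s))$. Thus $|g_s|\le1$ when $\operatorname{Re}s=1/w$.

Let $\omega$ be the harmonic measure of the strip $-\kappa<\operatorname{Re}s<1/w$, seen from $0$, and let $\lambda=\kappa^{-1}\log(1/\delta)$. Since $e^{\lambda s}\Psi(s)$ is bounded and analytic on the closed strip,
$$\Psi(0)=\int e^{\lambda s}\Psi(s)\,d\omega(s).$$
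The left boundary contributes at most $e^{-\lambda\kappa}=\delta$ in modulus. The right boundary contributes $\mathbb E_S\,g$, where $g=\int_{\operatorname{Re}s=1/w}e^{\lambda s}g_s\,d\omega$ satisfies $|g|\le e^{\lambda/w}$. ∎

**Lemma 2.** *From $(2/\delta)^{C/\mu}(V\log V+\log(1/\beta))$ records, one can estimate $P^*(B)$ to within $\delta$ for all boxes $B$ simultaneously, with probability $1-\beta$.*

*Proof.* Apply Lemma 1 with $\psi_i=\mathbb 1_{B_i}$, $\kappa=1$, $w=\mu$ and accuracy $\delta/2$, and take real parts. This gives a statistic $g_B$ that is bounded by $M=(2/\delta)^{1/\mu}$ and has bias at most $\delta/2$.

The value of $g_B$ depends only on the number of recorded coordinates with $z_i\notin B_i$. As $B$ varies, its values on $n$ given records therefore form at most $(n+1)^V$ distinct vectors. By symmetrisation, the maximal inequality for finite classes and the bounded differences inequality [6], all empirical means are within
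$$CM\sqrt{\big(V\log(n+1)+\log(1/\beta)\big)/n}$$
of their expectations, with probability $1-\beta$. This is at most $\delta/2$ for the stated $n$. ∎

### A.2 Functions of few trees

Split each leaf according to the class, so that each tree partitions the space into at most $2k$ boxes, called *cells*. Given at most $2T$ trees, let $\ell(z)=(\ell_t(z))_t$ list the cells that contain $z$. We consider functions $A(\ell)$ on the full product of the sets of cells, including tuples with empty intersection. Such a function has *degree at most $N$* if it is a sum of functions that each depend on at most $N$ of the $\ell_t$.

**Lemma 3.** *There is a list of at most $(12Tk)^N$ triples $(\sigma_j,B_j,\ell^j)$, each consisting of a sign, a box and a tuple of cells, such that every $A$ of degree at most $N$ satisfies*
$$A(\ell(z))=\sum_j\sigma_j\,\mathbb 1_{B_j}(z)\,A(\ell^j)\qquad\text{for all }z.$$

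*Proof.* Fix a tuple $\ell^\circ$. Möbius inversion gives
$$A(\ell)=\sum_I\ \sum_{I'\subseteq I}(-1)^{|I\setminus I'|}A(\ell_{I'},\ell^\circ_{\lnot I'}).$$
If $|I|>N$, the inner sum vanishes, because each summand of $A$ ignores some index in $I$. Split each remaining term according to the value of $\ell_{I'}(z)$. Each value corresponds to an intersection of cells, which is a box. There are at most $(3T)^N\,2^N(2k)^N$ terms. ∎

We need two published facts about quantum query algorithms.

* **Search** [22]. Suppose that an unknown number $s\ge1$ of $L$ items are marked. There is an algorithm that returns a uniformly random marked item after an expected $O(\sqrt{L/s})$ calls to the marking oracle. If no item is marked, it returns nothing.
* **Polynomials** [23]. If an algorithm makes at most $N$ queries to a table $(\ell_t)_t$, its acceptance probability has degree at most $2N$. This holds over any finite alphabet, since each query raises the degree of the amplitudes by at most one.

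A *tournament* specifies a winner for every pair of indices. A *champion* is an index that beats all others.

**Lemma 4.** *For every $\gamma\in(0,1)$ there is a map $\varphi$ from tournaments on $\{1,\dots,2T\}$ to $[0,1]$ with the following properties.*

1. *If $t$ is a champion, then $|\varphi-\mathbb 1(t\le T)|\le\gamma$.*
2. *If the winner of each pair $\{t,s\}$ is a given function of $(\ell_t,\ell_s)$, then $\varphi$ has degree at most $C\sqrt T/\gamma$ in $\ell$.*

*Proof.* Proceed in rounds. An index is marked if it has not been picked and beats every index picked so far. In each round, use the search algorithm to pick a uniformly random marked index. A champion remains marked until it is picked, and after that no index is marked.

Suppose that $s\ge1$ indices are marked before a round and $s'$ after it. A random member of a tournament of size $s$ loses to $(s-1)/2$ others on average, so $\mathbb E(s'+1)=(s+1)/2$. By Jensen's inequality,
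$$\mathbb E\,(s'+1)^{-1/2}-(s+1)^{-1/2}\ \ge\ (\sqrt2-1)(s+1)^{-1/2}.$$
The quantity $(s+1)^{-1/2}$ never exceeds 1. Summing over the rounds therefore gives
$$\mathbb E\sum_{\text{rounds}}(s+1)^{-1/2}\le\frac1{\sqrt2-1}.$$
Hence a champion is picked after an expected $O(\sqrt T)$ oracle calls.

Stop after $C\sqrt T/\gamma$ calls, and accept if the last index picked is at most $T$. Let $\varphi$ be the acceptance probability. Property 1 follows from Markov's inequality.

For property 2, read and store the cell of each index when it is picked. Whether $t$ is marked then depends only on $t$, $\ell_t$ and stored values. Each oracle call thus costs two queries to $\ell$, one to compute and one to uncompute. The polynomial fact gives the degree bound. ∎

### A.3 Proof of Theorem 1

**The estimator.** Suppose that all estimates in Algorithm 1 are accurate to $\varepsilon/8$. Any $q\in\mathcal Q$ then has score at most $\mathrm{TV}(P^*,q)+\varepsilon/8$. By (1),
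$$\mathrm{TV}(\hat p,q)\le\varepsilon/2+\mathrm{score}(\hat p)+\mathrm{score}(q)\le2\,\mathrm{TV}(P^*,q)+\varepsilon.$$
The triangle inequality gives $\mathrm{TV}(P^*,\hat p)\le3\,\mathrm{opt}(\mathcal Q)+\varepsilon$. It remains to construct the tests and estimate their means.

**Tests from posterior samples.** Fix $p,q$, and let $\theta=p/(p+q)$ where $p+q>0$. Suppose that for each $z$ we can generate a bit with mean $\theta'(z)$. Let $\bar b$ be the average of $R=\lceil64/\varepsilon^2\rceil$ independent such bits, and put $f(z)=\Pr(\bar b>\frac12)$.

If the comparison of $\bar b$ with $\frac12$ disagrees with that of $\theta$, then $|\bar b-\theta|\ge|\theta-\frac12|$. Since $|p-q|=2(p+q)|\theta-\frac12|$, we obtain
$$\mathrm{TV}(p,q)-\big(p(f)-q(f)\big)\le2\int(p+q)\,\mathbb E|\bar b-\theta|\le2\int(p+q)\,|\theta'-\theta|+\frac\varepsilon4. \tag{2}$$
The last step uses $\mathbb E|\bar b-\theta'|\le1/(2\sqrt R)$.

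**Generating the bits.** Write $p=r_1+\dots+r_T$ and $q=r_{T+1}+\dots+r_{2T}$, where $r_t$ is the density of a tree multiplied by its weight. Draw independent standard exponential variables $E_1,\dots,E_{2T}$. The index that minimises $E_t/r_t(z)$ equals $t$ with probability
$$\pi_t(z)=\frac{r_t(z)}{p(z)+q(z)}.$$
In particular, it is at most $T$ with probability $\theta(z)$.

Let $t$ beat $s$ when $E_t/r_t<E_s/r_s$, with ties broken by index. The minimiser is then a champion. Output 1 with the probability $\varphi$ given by Lemma 4 for $\gamma=\varepsilon/32$. Then $|\theta'-\theta|\le\gamma$, and (2) shows that $f$ is a test.

**Estimating the mean.** With uniform leaves, $r_t$ is constant on each cell. For fixed exponential variables, the winner of each pair is therefore a function of $(\ell_t,\ell_s)$, and $\varphi$ has degree $O(\sqrt T/\varepsilon)$.

The probability that most of $R$ independent bits equal 1 is multilinear in their means. Averaging over the exponential variables does not raise the degree. Hence $f(z)=A(\ell(z))$, where $A$ takes values in $[0,1]$ and has degree at most
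$$N=\min\{2T,\ \lceil C\sqrt T/\varepsilon^3\rceil\}.$$
By Lemma 3, $f$ is a combination of at most $W=(12Tk)^N$ box indicators with coefficients in $[-1,1]$. Lemma 2 with $\delta=\varepsilon/(8W)$ estimates the means of all tests at once to within $\varepsilon/8$. ∎

### A.4 Proof of Theorem 2

We first show how to compare two product densities. The function we construct must be accurate on their typical points and bounded at every point, since $P^*$ is arbitrary.

**Lemma 5.** *Let $r$ and $r'$ be non-negative multiples of product densities, and let $\delta,w\in(0,\frac12)$. There is a $(w,\exp((\delta w)^{-C}))$-observable function $c$ with values in $[0,1]$ such that*
$$\int(r+r')\,\Big|c-\frac{r'}{r+r'}\Big|\ \le\ \delta\int(r+r').$$

*Proof.* Write $r=ap$ and $r'=bq$, where $p=\prod_ip_i$ and $q=\prod_iq_i$ are densities. We may assume $a+b=1$, and it suffices to achieve error $C\delta$. Put $c^*=r'/(r+r')$. If $\min\{a,b\}\le\delta$, one of the constants 0 and 1 works. Assume therefore that $|\log(b/a)|\le\log(1/\delta)$. Let
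$$h_i=\int(\sqrt{p_i}-\sqrt{q_i})^2,\qquad h=\sum_ih_i,\qquad h_0=\frac{2\log(1/\delta)}{w}>1.$$

*Case $h>h_0$.* Take $c(z)=\Pr_S\big(r'_S(z_S)>r_S(z_S)\big)$, where subscripts denote marginals. Then
$$\int cr+\int(1-c)r'=\mathbb E_S\int\min\{r_S,r'_S\}\le\mathbb E_S\int\sqrt{p_Sq_S}=\prod_i\Big(1-\frac{wh_i}2\Big)\le\delta.$$
Likewise, $\int c^*r+\int(1-c^*)r'\le\int\sqrt{pq}\le\delta$. Bound $|c-c^*|$ by $c+c^*$ against $r$, and by $2-c-c^*$ against $r'$. The error is at most $2\delta$.

*Case $h\le h_0$.* Let $\Lambda_i=\log(q_i/p_i)$, set to 0 where both densities vanish. Put $e_i=\min\{\Lambda_i^2,1\}$ and $u_i=e^{\Lambda_i/2}-1$. Each of
$$e_i,\qquad \Lambda_i\mathbb 1(\Lambda_i>1),\qquad\big|\Lambda_i\mathbb 1(|\Lambda_i|\le1)-2u_i\big|$$
is at most $Cu_i^2$. Moreover, $\mathbb E_pu_i^2\le h_i$ and $2\,\mathbb E_pu_i=-h_i$.

Under $p$, the sum $\Lambda'=\sum_i\Lambda_i\mathbb 1(|\Lambda_i|\le1)$ thus has mean $O(h)$ and, by independence, variance $O(h)$. Put $\rho=h_0/\delta$. Outside a set of $p$-probability $C\delta$,
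$$|\Lambda'|+\sum_ie_i+\sum_i\Lambda_i\mathbb 1(\Lambda_i>1)\le\rho. \tag{3}$$

Clip each $\Lambda_i$ to $[-4\rho,4\rho]$, calling the result $\bar\Lambda_i$. Let $\Lambda=\sum_i\Lambda_i$ and $\bar\Lambda=\sum_i\bar\Lambda_i$. We have $c^*=\sigma(\Lambda)$, where $\sigma(y)=be^y/(a+be^y)$.

On the event (3), at most $\rho$ terms exceed 1 in modulus, so $|\bar\Lambda|\le5\rho^2$. Either $\bar\Lambda=\Lambda$, or some term is below $-4\rho$. In the latter case both sums are at most $-3\rho$, and both values of $\sigma$ are at most $e^{-2\rho}\le\delta$. Hence
$$|\bar\Lambda|\le5\rho^2,\qquad\sum_ie_i\le\rho,\qquad|\sigma(\bar\Lambda)-c^*|\le\delta. \tag{4}$$
By symmetry, (4) also holds outside a set of $q$-probability $C\delta$.

Extend $\sigma$ from $[-5\rho^2,5\rho^2]$ by reflection to a periodic 1-Lipschitz function. A Fejér mean gives a trigonometric polynomial $\tau$, with values in $[0,1]$, that is within $\delta$ of it. For some $L\le(\rho/\delta)^C$, this polynomial has at most $L$ terms, frequencies at most $L$, and coefficients of modulus at most 1. Define
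$$c_0=\tau(\bar\Lambda)\exp\Big(-\frac\delta\rho\sum_ie_i\Big).$$
Then $c_0\in[0,1]$ everywhere, and $|c_0-c^*|\le3\delta$ wherever (4) holds.

The function $c_0$ is a combination of at most $L$ products with factors $\psi_i=\exp(\mathrm i\,t\bar\Lambda_i-\delta e_i/\rho)$, where $|t|\le L$. These factors satisfy
$$|1-\psi_i|^2\le(L+3)^2e_i,\qquad1-|\psi_i|^2\ge\delta e_i/\rho.$$
Apply Lemma 1 to each product, with $\kappa=\delta/(\rho(L+3)^2)$ and accuracy $\delta/L$, and take real parts. This gives a $(w,\exp((\delta w)^{-C}))$-observable function $c_1$ with $|c_1-c_0|\le\delta$ everywhere. Finally, take $c=(c_1+\delta)/(1+2\delta)$. ∎

*Proof of Theorem 2.* Keep the notation of A.3. Put
$$\delta=\Big(\frac{\varepsilon}{96T^2}\Big)^2,\qquad J=\lceil\delta^{-2}\rceil,\qquad G=2T^2RJ,\qquad w=\frac{\mu}{2G}.$$

**A noisy tournament.** For $t<s$, let $\theta_{ts}=r_t/(r_t+r_s)$. On the intersection of a cell of tree $t$ with a cell of tree $s$, both $r_t$ and $r_s$ are multiples of product densities. Apply Lemma 5 to these restrictions to obtain a function $c_{\ell_t\ell_s}$ that approximates $\theta_{ts}$. If both restrictions vanish, use the constant $\frac12$. Summing over pairs of cells gives
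$$\int(r_t+r_s)\,\big|c_{\ell_t(z)\ell_s(z)}(z)-\theta_{ts}(z)\big|\,dz\le2\delta. \tag{5}$$

In A.3, $t$ beats $s$ when $\theta_{ts}>U_{ts}$, where $U_{ts}=E_t/(E_t+E_s)$ is uniform on $[0,1]$. We now replace $\theta_{ts}$ by an estimate. Given $z$, toss $J$ coins of bias $c_{\ell_t\ell_s}(z)$ for every pair of cells, and let $\hat\theta_{\ell_t\ell_s}$ be the fraction of heads. Let $t$ beat $s$ if $\hat\theta_{\ell_t\ell_s}>U_{ts}$, and let $s$ beat $t$ otherwise. Generate each bit from this tournament at $\ell=\ell(z)$, using $\varphi$ as before.

**The resulting $f$ is a test.** The noisy and exact comparisons of $t$ and $s$ differ with probability at most
$$d_{ts}(z)=\big|c_{\ell_t(z)\ell_s(z)}(z)-\theta_{ts}(z)\big|+\delta.$$
The probability that they differ and that the exact champion is $t$ or $s$ is at most
$$\min\{\pi_t+\pi_s,\ d_{ts}\}\le\sqrt{(\pi_t+\pi_s)\,d_{ts}}.$$
If this happens for no pair, the exact champion is also a champion of the noisy tournament. By the Cauchy–Schwarz inequality and (5),
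$$\int(p+q)|\theta'-\theta|\le2\gamma+\sum_{t<s}\Big(2\int(r_t+r_s)\,d_{ts}\Big)^{1/2}\le2\gamma+2T^2\sqrt{8\delta}\le\frac\varepsilon8.$$
By (2), $f$ is a test.

**Estimating the mean.** Let $A_z(\ell)$ be the acceptance probability of the whole procedure when the coin biases are evaluated at $z$ and the cells are $\ell$. For fixed coins and exponential variables, each comparison is a function of $(\ell_t,\ell_s)$. So for each $z$, the function $A_z$ has degree at most $N$, and Lemma 3 gives
$$f(z)=A_z(\ell(z))=\sum_{j\le W}\sigma_j\,\mathbb 1_{B_j}(z)\,A_z(\ell^j).$$

For a fixed tuple $\ell^j$, at most $G$ coins matter. As a function of $z$, the value $A_z(\ell^j)$ is thus a combination, with coefficients in $[0,1]$, of at most $2^G$ products. Each product has at most $G$ factors of the form $c$ or $1-c$. By the product rule, this function is $(\mu/2,\exp((T/(\varepsilon\mu))^C))$-observable.

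Use Lemma 1 to replace each $\mathbb 1_{B_j}$ by a real $(\mu/2,(16W/\varepsilon)^{2/\mu})$-observable function within $\varepsilon/(16W)$ of it. Since $A_z\in[0,1]$, this changes $f$ by at most $\varepsilon/16$ at every point. The result is $(\mu,M)$-observable with
$$M=W\,(16W/\varepsilon)^{2/\mu}\exp\big((T/(\varepsilon\mu))^C\big).$$
By Hoeffding's inequality, $CM^2\varepsilon^{-2}\log(|\mathcal Q|/\beta)$ records suffice to estimate all $|\mathcal Q|^2$ test means to within $\varepsilon/8$. The first step of A.3 completes the proof. ∎

*Proof of Corollary 1.* The excess error of the plug-in classifier is at most the $l_1$ distance between the marginals of $\hat p$ and $P^*$ on $(\mathbf X_o,Y)$. Marginalisation does not increase this distance, so it is at most $2\,\mathrm{TV}(P^*,\hat p)$. ∎

### A.5 Proof of Theorem 3

Let $b=\lfloor\log_2k\rfloor$ and $a=\lceil\log_2(10T)\rceil$. Choose $C_\mu$ large enough that $a\le b/6$ and $20T^2\le\mu^{-b/8}$. We use $T$ disjoint blocks of $b$ features. Any remaining features are independent uniform bits.

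**One block.** There is an $a\times b$ matrix $H$ over $\mathbb F_2$ in which every non-trivial combination of rows has weight at least $b/4$. Indeed, by Hoeffding's inequality, a random matrix fails with probability at most $2^ae^{-b/8}<1$.

Let $u$ be uniform on $\{0,1\}^b$, and let $v$ be uniform on the kernel of $H$. Then
$$v(x)=2^{-b}\sum_{c\,\in\,\text{row space of }H}(-1)^{c\cdot x}.$$
Call a block *exposed* if its recorded coordinates contain the support of a non-zero vector in the row space. If a block is not exposed, $u$ and $v$ have the same marginal on its recorded coordinates.

Blocks are exposed independently, each with probability at most $2^a\mu^{b/4}\le\mu^{b/8}/T$. Let $D=\lfloor\sqrt{\eta T}\rfloor$. Since $b\ge\frac12\log_2k$,
$$\Pr(\text{more than }D\text{ blocks are exposed})\le\mu^{b(D+1)/8}\le k^{-c_\mu\sqrt{\eta T}}. \tag{6}$$

**The forests.** Let $U=u^{\otimes T}$. Let $Q_t$ be the same product with $v$ in block $t$, and put $Q=\frac1T\sum_tQ_t$. Under $q_0$, the class is uniform, and the features have law $U$ in class 0 and law $Q$ in class 1. Obtain $q_1$ by exchanging the classes.

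Both are $(T,k)$-forests with uniform leaves. Tree $t$ splits on all of block $t$, so it has $2^b\le k$ leaves, and its class-conditional laws are $U$ and $Q_t$.

**The outliers.** For $\theta\in[0,1]$, let $P_\theta=((1-\theta)u+\theta v)^{\otimes T}$. Its derivative in $\theta$ at $0$ is $T(Q-U)$.

Markov's inequality for polynomials states that $|\phi'(0)|\le2D^2\max_{[0,1]}|\phi|$ for every real polynomial $\phi$ of degree at most $D$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\xi$ on $[0,1]$, of norm at most $2D^2/T$, such that
$$\int\phi\,d\xi=\frac{\phi'(0)}T\qquad\text{whenever }\deg\phi\le D. \tag{7}$$
Taking $\phi=1$ shows that its positive and negative parts $\xi_\pm$ have the same mass $\zeta$, with $\zeta\le D^2/T\le\eta$. Define the probability distributions
$$\tilde U=\frac{U+\int P_\theta\,d\xi_+}{1+\zeta},\qquad\tilde Q=\frac{Q+\int P_\theta\,d\xi_-}{1+\zeta}.$$
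Let $P_j^*$ be $q_j$ with $U$ and $Q$ replaced by $\tilde U$ and $\tilde Q$. It has the required form, with $\eta'=\zeta/(1+\zeta)$.

**The records hide the difference.** Fix a set $S$ of recorded features that exposes at most $D$ blocks. For each $x_S$, the marginal probability $\phi(\theta)=P_\theta(x_S)$ is a polynomial of degree at most $D$, because blocks that are not exposed contribute constant factors. By (7),
$$(1+\zeta)\big(\tilde Q(x_S)-\tilde U(x_S)\big)=\frac{\phi'(0)}T-\int\phi\,d\xi=0.$$
So $P_0^*$ and $P_1^*$ give exactly the same law to $(\mathbf X_S,Y)$. By (6), the two laws of $n$ records are within $n\,k^{-c_\mu\sqrt{\eta T}}$ in total variation.

**The three claims.** Consider the classifier that predicts 1 exactly when some block lies in the kernel of $H$. Its error is at most $\frac12T2^{-a}\le\frac1{20}$ under $q_0$, and hence at most $\frac1{10}$ under $P_0^*$. Its negation does equally well under $P_1^*$. This proves claim 1, and shows that $\mathrm{TV}(P_0^*,P_1^*)\ge\frac45$.

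The errors of any classifier under $P_0^*$ and $P_1^*$ sum to 1. No classifier has error below $\frac12$ under both, and no distribution is at distance below $\frac25$ from both. A learner as in claim 2 or 3 therefore distinguishes the two laws of the records with advantage at least $\frac13$. This forces $n\,k^{-c_\mu\sqrt{\eta T}}\ge\frac13$. ∎

For the remark after Theorem 3, the error of the classifier above separates the two cases using $O(1)$ complete records. Without outliers, let $c$ be a row of $H$ and $x$ the first block. The statistic $(2Y-1)(-1)^{c\cdot x}$ has mean $\pm1/(2T)$ under $q_0$ and $q_1$, and it is visible with probability at least $\mu^b$. Thus $O(T^2\mu^{-b})$ incomplete records suffice.

*Proof of Corollary 2.* Take $\eta=1/(20\alpha)$ in Theorem 3. If $\mathcal Q$ contains $q_0$ and $q_1$, then $\alpha\,\mathrm{opt}(\mathcal Q)+\varepsilon<\frac25$ under both $P_j^*$, so claim 3 applies. Together with Theorem 1, this proves statement 1.

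For statement 2, note that $q_0$ and $q_1$ are mixtures of at most $Tk$ products. Taking $k=\lceil(2T)^{C_\mu}\rceil$, with $T$ as large as $Tk\le K$ allows, gives the lower bound. Theorem 2 with $T=K$ and $k=1$ gives the upper bound. ∎

### A.6 Proof of Theorem 4

We use two standard facts about approximate degree [24].

* **Error reduction.** $F$ is uniformly within $\varepsilon/4$ of a polynomial of degree $N=O(D\log(1/\varepsilon))$.
* **Duality.** There is a function $\chi:\{0,1\}^T\to\mathbb R$ with $\sum|\chi|=1$ and $\sum\chi F>\frac13$ that is orthogonal to all polynomials of degree below $D$.

**Upper bound.** Substitute the votes of the trees into the approximating polynomial. The error indicator of the ensemble is then within $\varepsilon/4$ of $A(\ell(z))$, where $|A|\le2$ and $A$ has degree at most $N+1$. The extra degree accounts for the class, which can be read from $\ell_1$. By Lemma 3, this function is a combination of at most $W=(12Tk)^{N+1}$ box indicators with coefficients in $[-2,2]$. Lemma 2 with $\delta=\varepsilon/(8W)$ estimates all errors to within $\varepsilon/2$.

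**Lower bound.** Use the blocks of A.5. Draw $\sigma\in\{0,1\}^T$ with probability $|\chi(\sigma)|$. Given $\sigma$, draw the blocks independently, block $t$ being uniform among strings of parity $\sigma_t$. Under $P_0^*$, set $Y=\mathbb 1(\chi(\sigma)>0)$. Under $P_1^*$, use the opposite class.

The parity of a block is computed by a DT with $2^b\le k$ leaves. Since $\sum\chi=0$, we have $\sum\chi\,(2F-1)>\frac23$. So $F$ applied to the block parities has error below $\frac16$ under $P_0^*$, and its negation has error below $\frac16$ under $P_1^*$. A successful learner must therefore achieve error below $\frac12$ in both cases. As in A.5, it must distinguish the two cases with advantage at least $\frac13$.

A block reveals nothing about its parity unless it is fully recorded. If fewer than $D$ blocks are fully recorded, then $\Pr(x_S\mid\sigma)$ has degree below $D$ in $\sigma$, and
$$P_0^*(x_S,y)-P_1^*(x_S,y)=(2y-1)\sum_\sigma\chi(\sigma)\Pr(x_S\mid\sigma)=0.$$
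At least $D$ blocks are fully recorded with probability at most $(T\mu^b)^D\le k^{-c_\mu D}$. Hence $n\ge\frac13k^{c_\mu D}$. ∎
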